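# Lynden-Bell or Woodroofe? Mean squared errors of tail estimators for right-truncated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail estimators for randomly right-truncated data are built either on Lynden-Bell's product-limit estimator or on Woodroofe's exponential version, and the two are usually treated as interchangeable. We ask which is more accurate. Far enough in a Pareto-type tail, Woodroofe's estimator has the strictly smaller mean squared error for every sample size. Under strong truncation, the ratio of the errors even tends to an explicit constant less than one. For the corresponding Hill-type estimators with a random threshold, we expand the difference of the mean squared errors and find a transition. In the usual threshold regime, Woodroofe's version wins if the tail index of the truncating variable is at most $3/2$ times that of the variable of interest. Beyond this value, the sign of the asymptotic bias decides.

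## 1. Introduction

Let $\mathbf X$ and $\mathbf Y$ be independent positive random variables with continuous distribution functions (df's) $\mathbf F$ and $\mathbf G$, and suppose that $p:=\mathbf P(\mathbf X\le\mathbf Y)>0$. A pair is recorded only if $\mathbf X\le \mathbf Y$. We condition on the number $n$ of recorded pairs, so the data $(X_i,Y_i)$, $1\le i\le n$, are independent copies of a pair $(X,Y)$ distributed as $(\mathbf X,\mathbf Y)$ given $\mathbf X\le\mathbf Y$. The df of $X$ is denoted by $F$. In the Pareto-type model, the tails $\overline{\mathbf F}=1-\mathbf F$ and $\overline{\mathbf G}=1-\mathbf G$ satisfy

$$\lim_{y\to\infty}\frac{\overline{\mathbf F}(xy)}{\overline{\mathbf F}(y)}=x^{-1/\gamma_1},\qquad \lim_{y\to\infty}\frac{\overline{\mathbf G}(xy)}{\overline{\mathbf G}(y)}=x^{-1/\gamma_2},\qquad x>0, \tag{1.1}$$

with $\gamma_1,\gamma_2>0$. We set $\beta:=\gamma_2/\gamma_1$ and $\rho:=1/\beta$. Writing $\mathbb U_{\mathbf F}(y):=\mathbf F^{\leftarrow}(1-1/y)$, we will also use the stronger conditions

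$$\lim_{y\to\infty}\frac{\mathbb U_{\mathbf F}(xy)/\mathbb U_{\mathbf F}(y)-x^{\gamma_1}}{\mathbf A(y)}=x^{\gamma_1}\frac{x^{\tau_1}-1}{\tau_1},\qquad \lim_{y\to\infty}y^{1/\gamma_2}\overline{\mathbf G}(y)\in(0,\infty). \tag{1.2}$$

Here $\tau_1<0$, the function $\mathbf A$ has constant sign near infinity, and $|\mathbf A|$ is regularly varying with index $\tau_1$.

Let $C_n(x):=n^{-1}\sum_i\mathbf 1(X_i\le x\le Y_i)$. The estimators of $\mathbf F$ named in this literature after Lynden-Bell (1971) and Woodroofe (1985) are

$$\mathbf F_n^{(\mathbf{LB})}(x):=\prod_{X_i>x}\Big(1-\frac1{nC_n(X_i)}\Big),\qquad \mathbf F_n^{(\mathbf W)}(x):=\prod_{X_i>x}\exp\Big(-\frac1{nC_n(X_i)}\Big).$$

Each yields an estimator of $\gamma_1$ based on the top order statistics:

$$\widehat\gamma_1^{(\bullet)}:=\Bigg(\sum_{i=1}^k\frac{\mathbf F_n^{(\bullet)}(X_{n-i+1:n})}{C_n(X_{n-i+1:n})}\Bigg)^{-1}\sum_{i=1}^k\frac{\mathbf F_n^{(\bullet)}(X_{n-i+1:n})}{C_n(X_{n-i+1:n})}\log\frac{X_{n-i+1:n}}{X_{n-k:n}}.$$

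Tail index estimation in this model began with Gardes and Stupfler (2015). Benchaira, Meraghni and Necir (2016) introduced $\widehat\gamma_1^{(\mathbf W)}$. Worms and Worms (2016) studied the Lynden-Bell version with a deterministic threshold, and their Lemma 3 shows that the two products differ negligibly at first order when $\gamma_1<\gamma_2$. Haouas, Necir, Meraghni and Brahimi (2016) showed that $\widehat\gamma_1^{(\mathbf{LB})}$ and $\widehat\gamma_1^{(\mathbf W)}$ have the same normal limit, for $\gamma_1<\gamma_2$ and under a growth condition on $k$. (They display $\widehat\gamma_1^{(\mathbf W)}$ with the normalizer $n\overline{\mathbf F}_n^{(\mathbf W)}(X_{n-k:n})$, which gives a slightly different statistic. Our results concern the original definition, whose weights sum to one.)

Haouas et al. conclude from their simulations that the two estimators perform alike. Their tables, however, are one-sided: in none of the 42 reported settings is the root mean squared error of $\widehat\gamma_1^{(\mathbf W)}$ larger than that of $\widehat\gamma_1^{(\mathbf{LB})}$. Is there a theorem behind this?

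The closest earlier comparisons known to us are numerical. For censored data, Fleming and Harrington (1984) found that the exponential estimator nearly always has smaller mean squared error (MSE) than the Kaplan–Meier estimator when the survival probability is at least $0.2$. For truncated data, the simulations of Pan and Chappell (1998) favour an exponential estimator, and those of Stute and Wang (2008) favour another modification of the product-limit estimator. We know of no earlier proof of such a dominance under truncation, nor of a comparison of the two tail index estimators beyond first order.

Section 2 states the results, Section 3 applies them to the model of those simulations, and Section 4 contains the proofs.

## 2. Main results

The first result needs no assumption on the tails. Since nothing is observed beyond $Y_{n:n}$, the natural target given $\mathcal Y:=(Y_1,\dots,Y_n)$ is
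$$\mathbf F^*(x):=\min\{1,\mathbf F(x)/\mathbf F(Y_{n:n})\}.$$
Lynden-Bell's estimator is conditionally unbiased for it.

**Theorem 2.1.** *For all continuous $\mathbf F,\mathbf G$ and every $n\ge1$, whenever $2/3\le\mathbf F^*(x)<1$,*
$$\mathbf E\big[(\mathbf F_n^{(\mathbf W)}(x)-\mathbf F^*(x))^2\mid\mathcal Y\big]<\mathbf E\big[(\mathbf F_n^{(\mathbf{LB})}(x)-\mathbf F^*(x))^2\mid\mathcal Y\big].$$

Some lower bound on $\mathbf F^*(x)$ is necessary. For $n=1$ the estimators differ only if $X_1>x$, when they equal $1/e$ and $0$. The inequality is therefore reversed for $\mathbf F^*(x)<1/(2e)$.

Next we take the tail itself as the target, and put $\mathrm{MSE}_n^{(\bullet)}(x):=\mathbf E\big(\overline{\mathbf F}_n^{(\bullet)}(x)-\overline{\mathbf F}(x)\big)^2$.

**Theorem 2.2.** *Assume (1.1).*

*(i) There is an $x_0$ such that $\mathrm{MSE}_n^{(\mathbf W)}(x)<\mathrm{MSE}_n^{(\mathbf{LB})}(x)$ for all $n\ge1$ and all $x\ge x_0$.*

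*(ii) If $\gamma_1>\gamma_2$, $x_n\to\infty$ and $n\overline{\mathbf G}(x_n)\to\infty$, then*
$$\frac{\mathrm{MSE}_n^{(\mathbf W)}(x_n)}{\mathrm{MSE}_n^{(\mathbf{LB})}(x_n)}\longrightarrow\frac{\sum_{j\ge1}j(1-e^{-1/j})^2\,\Gamma(j+\beta)/j!}{\sum_{j\ge1}j^{-1}\,\Gamma(j+\beta)/j!}<1 .$$

For $\gamma_1=2\gamma_2$ this limit is about $0.67$.

For the tail index estimators, put $\varepsilon=\varepsilon_n:=-\log\mathbf F(F^{\leftarrow}(1-k/n))$ and $A_n:=\mathbf A(1/\varepsilon)$. Define
$$c_1:=\frac{\gamma_1}{(1+\rho)(2-\rho)^2(1-\tau_1)}\quad\text{if }\beta>1,\qquad c_2:=\frac{\gamma_2^2\,\Gamma(1+\beta)\Gamma(3-\beta)}{2(1+\rho)^{\beta}}\quad\text{if }\beta<2,$$
and set each constant to zero outside the indicated range.

**Theorem 2.3.** *For all continuous $\mathbf F,\mathbf G$ and $2\le k<n$, we have $\widehat\gamma_1^{(\mathbf{LB})}>\widehat\gamma_1^{(\mathbf W)}$ almost surely. Assume further (1.2), $\mathbf E|\log\mathbf X|^4<\infty$, and $n^\alpha\le k\le n^{1-\alpha}$ for some $\alpha>0$. Then, for some constant $C$,*
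$$\mathrm{MSE}\big(\widehat\gamma_1^{(\mathbf{LB})}\big)-\mathrm{MSE}\big(\widehat\gamma_1^{(\mathbf W)}\big)=\varepsilon^2\Big\{(c_1+o(1))\frac{A_n}{k}+(c_2+o(1))\frac{\log^2k}{k^{\beta}}+O\Big(\frac{\log^Cn}{k^2}\Big)\Big\}. \tag{2.1}$$
*In particular, if $\sqrt kA_n\to\lambda\in\mathbb R$, the following holds for all large $n$.*

*(a) If $\gamma_2\le\frac32\gamma_1$, then $\widehat\gamma_1^{(\mathbf W)}$ has the strictly smaller MSE, whatever $\lambda$ is.*

*(b) If $\gamma_2>\frac32\gamma_1$, then the strictly smaller MSE belongs to $\widehat\gamma_1^{(\mathbf W)}$ when $\lambda>0$, and to $\widehat\gamma_1^{(\mathbf{LB})}$ when $\lambda<0$.*

The first term in (2.1) is twice the bias times the typical gap between the estimators. The second comes from samples, of probability of order $k^{-\beta}$, in which the largest observation carries a fixed share of the total weight. Limit laws cannot detect such samples.

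## 3. Burr's model

Haouas et al. (2016) simulate from $\overline{\mathbf F}(x)=(1+x^{1/\delta})^{-\delta/\gamma_1}$ and $\overline{\mathbf G}(x)=(1+x^{1/\delta})^{-\delta/\gamma_2}$. In this model $\beta=p/(1-p)$, so the transition occurs at $p=3/5$. Their value $p=0.55$ falls under (a), while $p=0.7$ and $p=0.9$ fall under (b).

Here $\mathbf A(y)=\gamma_1y^{-\gamma_1/\delta}>0$. For $\lambda\ne0$, Theorem 2.3 therefore favours $\widehat\gamma_1^{(\mathbf W)}$ in all three cases. This agrees with their tables, although they choose $k$ from the data and our $k$ is deterministic.

The pattern is not universal. For the shifted Pareto law $\mathbb U_{\mathbf F}(y)=y^{\gamma_1}+1$ we have $\mathbf A(y)=-\gamma_1y^{-\gamma_1}<0$. The ranking is then reversed when $\beta>3/2$ and $\lambda\neq0$.

## 4. Proofs

We use the counting process view of truncation (Keiding and Gill, 1990), with $t=\Lambda(x):=-\log\mathbf F(x)$ as time. Item $i$ *enters* at time $\Lambda(Y_i)$ and *dies* at time $\Lambda(X_i)$. Given $\mathcal Y$, the lifetimes are independent standard exponential variables.

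Let $\sigma_1\le\dots\le\sigma_n$ be the entry times, and let $T_i:=\Lambda(X_{n-i+1:n})$ be the increasing death times. Let $m_t$ and $d_t$ count the entries and deaths in $[0,t]$, and put $R_t:=m_t-d_t$. Deaths occur at rate $R_t$. Almost surely $h_i:=1/R_{T_i-}$ equals $1/(nC_n(X_{n-i+1:n}))$, and the two estimators of $\mathbf F(x)$ are
$$P_t:=\prod_{T_i\le t}(1-h_i),\qquad Q_t:=\prod_{T_i\le t}e^{-h_i}.$$

Let $J_j$ be the number of the first $j-1$ entrants alive at time $\sigma_j$, and let $H(j):=\sum_{i=1}^j1/i$. For $t\ge\sigma_1$,
$$P_t=R_t\prod_{j=2}^{m_t}\frac{J_j}{J_j+1},\qquad Q_t=\exp\Big\{H(R_t)-\sum_{j=1}^{m_t}\frac1{J_j+1}\Big\}. \tag{4.1}$$
Indeed, the right-hand sides start at $1$, do not change at entries, and acquire the correct factor at each death. The first identity is classical (see He and Yang, 1998). Since $J_j\le j-1$,
$$P_t\le R_t/m_t,\qquad Q_t\le (R_t+1)/(m_t+1). \tag{4.2}$$
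Below, $c$ and $C$ are positive constants that may change from line to line.

### 4.1. Proof of Theorem 2.1

In this subsection expectations are conditional on $\mathcal Y$, and time is measured from $\sigma_1$. Put $U_t:=e^tP_t$, $V_t:=e^tQ_t$ and
$$D(t):=\mathbf E(U_t-1)^2-\mathbf E(V_t-1)^2.$$
We must show that $D(t_0)>0$ for $t_0=-\log\mathbf F^*(x)\in(0,\log\frac32]$.

For $j\ge1$ let
$$h(j):=1/j,\qquad a(j):=1-j(1-e^{-1/j}),\qquad b(j):=j(1-e^{-1/j})^2 .$$
Set $h(0)=a(0)=1$, $b(0)=0$ and $g(j):=2a(j\vee1)$. Then $a$ and $g$ are nonincreasing, and
$$g^2\le h-b,\qquad a\le h\le \tfrac e2\,g,\qquad a+b\le\tfrac32\, g. \tag{4.3}$$
These inequalities are immediate for $j=0$. For $u=1/j\le1$ they follow from three observations.

- We have $a\le u/2-u^2/8\le 2u/(4+u)$, so $4a^2\le ua(2-a)=h-b$.
- The ratio $g/u=\int_0^12(1-y)e^{-uy}dy$ is at least its value $2/e$ at $u=1$.
- We have $b/u=\iint_{[0,1]^2}e^{-u(y+y')}dy\,dy'\le\iint_{[0,1]^2}e^{-u(y\wedge y')}dy\,dy'=g/u$.

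From now on $h,a,b,g$ are evaluated at $R_t$ unless an argument is shown. Since deaths occur at rate $R_t$, and $U_t=0$ when $R_t=0$, we have between entry times
$$(\mathbf EU)'=0,\quad(\mathbf EU^2)'=\mathbf E[U^2h],\quad(\mathbf EV)'=\mathbf E[Va],\quad(\mathbf EV^2)'=\mathbf E[V^2(2a+b)]. \tag{4.4}$$
All four moments are continuous, and $U$ is a martingale. Hence
$$D'=\mathbf E[V^2(h-b)]-\mathbf E[(V^2-U^2)h]-2\mathbf E[aV(V-1)]. \tag{4.5}$$
By (4.3), the first term is at least $\omega_t^2$, where $\omega_t:=(\mathbf E[V_t^2g^2])^{1/2}$. We bound the other two terms in terms of $\omega$.

*The second term.* For $0\le u\le1$,
$$1-(1-u)^2e^{2u}=\int_0^u2y(1-y)e^{2y}dy\le\tfrac e2u^2.$$
It follows that $V_t^2-U_t^2\le\frac e2V_t^2\sum_{T_i\le t}h_i^2$.

For $s<t$ let $f_s(j):=\mathbf E[(V_t/V_s)^2h(R_t)\mid R_s=j]$. The function $j\mapsto e^{2H(j)}h(j)$ is increasing, and adding an item at time $s$ cannot decrease any later risk set. So (4.1) shows that $e^{2H(j)}f_s(j)$ is nondecreasing in $j$, that is, $e^{-2/j}f_s(j-1)\le f_s(j)$. By the Markov property,
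$$\mathbf E\Big[V_t^2h(R_t)\sum_{T_i\le t}h_i^2\Big]=\int_0^t\mathbf E\big[V_s^2h(R_s)e^{-2/R_s}f_s(R_s-1);R_s\ge1\big]ds\le\int_0^t\mathbf E[V_t^2h(R_s)h(R_t)]\,ds.$$
Using $V_t\le e^{t-s}V_s$, (4.3) and the Cauchy–Schwarz inequality, we obtain
$$\mathbf E[(V_t^2-U_t^2)h]\le(e/2)^3\,\omega_t\int_0^te^{t-s}\omega_s\,ds. \tag{4.6}$$

*The third term.* We use the inequality of Fortuin, Kasteleyn and Ginibre (1971). It states that if a probability $\pi$ on a finite product of chains satisfies $\pi(\mathbf x\vee \mathbf y)\pi(\mathbf x\wedge \mathbf y)\ge\pi(\mathbf x)\pi(\mathbf y)$, then a nondecreasing and a nonincreasing function have nonpositive covariance under $\pi$.

The vector $(J_2,\dots,J_{m_t},R_t)$ is a Markov chain with transition probabilities of the form $\binom{i+1}{j}q^j(1-q)^{i+1-j}$. Each is the product of a function of $i$, a function of $j$ and a log-concave function of $i-j$. So the law of the vector satisfies the lattice condition.

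By (4.1), $V_t$ is a product of positive increasing functions of single coordinates. The law reweighted by $V_t$ therefore satisfies the condition too. With $\kappa_t:=\mathbf EV_t^2/\mathbf EV_t\ge1$, this gives
$$\mathbf E[V_t^2\psi(R_t)]\le\kappa_t\,\mathbf E[V_t\psi(R_t)]\quad\text{for every nonincreasing }\psi. \tag{4.7}$$
Take $\psi=a$ and use (4.3), (4.4), $V_t\le e^t$ and $\mathbf EV_t\ge1$. Then
$$\kappa_t'=\frac{\mathbf E[V^2(2a+b)]-\kappa_t\mathbf E[Va]}{\mathbf EV}\le\frac{\mathbf E[V^2(a+b)]}{\mathbf EV}\le\frac32\,\omega_t\frac{(\mathbf EV^2)^{1/2}}{\mathbf EV}\le\frac32e^{t/2}\omega_t .$$
If $R_t=0$ and $t\le t_0$, then $V_t\le e^{t-1}<1$. Hence $2aV(V-1)\le gV(V-1)$ in all cases, and (4.7) with $\psi=g$ yields
$$2\mathbf E[aV_t(V_t-1)]\le(\kappa_t-1)\mathbf E[V_tg]\le\frac32\,\omega_t\int_0^te^{s/2}\omega_s\,ds. \tag{4.8}$$

Insert (4.6) and (4.8) in (4.5) and integrate. Using $2\omega_s\omega_t\le\omega_s^2+\omega_t^2$ and $\int_0^{t_0}e^{|t-s|}ds\le e^{t_0}-1$, we get
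$$D(t_0)\ge\Big\{1-\frac{e^3}{16}(e^{t_0}-1)-\frac32(e^{t_0/2}-1)\Big\}\int_0^{t_0}\omega_t^2\,dt\ge\frac1{30}\int_0^{t_0}\omega_t^2\,dt>0. \tag{4.9}$$
The second inequality holds because $e^3/32<0.628$ and $\frac32(\sqrt{3/2}-1)<0.338$. ∎

### 4.2. Proof of Theorem 2.2

We return to the original time, so that $U_t=e^{t-\sigma_1}P_t$ and $V_t=e^{t-\sigma_1}Q_t$ for $t\ge\sigma_1$. Let $t_0:=\Lambda(x)\le\log\frac32$, and let $K$ be the df of $\Lambda(Y)$. Since $\mathbf P(Y>y)\sim\overline{\mathbf G}(y)/p$, the function $K$ is regularly varying at $0$ with index $\rho$.

(i) If $\sigma_1\ge t_0$, the estimators coincide. Otherwise the difference of their conditional MSEs is
$$e^{2(\sigma_1-t_0)}\big\{D(t_0-\sigma_1)-2(1-e^{-\sigma_1})(\mathbf E[V_{t_0}\mid\mathcal Y]-1)\big\}.$$
By (4.3), (4.4) and (4.9), the expression in braces is at least
$$\int_{\sigma_1}^{t_0}\Big(\frac{\omega_t^2}{30}-e\sigma_1\omega_t\Big)dt\ge\int_{\sigma_1}^{t_0}\Big(\frac{\omega_t^2}{60}-15e^2\sigma_1^2\Big)dt .$$
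When $m_t=1$ we have $g(R_t)=2/e$, so $\omega_t\ge2/e$. Put $\varphi(t):=n(1-K(t-))^{n-1}$. Then $\mathbf P(m_t=1)=\varphi(t)K(t)$ for almost all $t$, and $\mathbf P(\sigma_1\in dt)\le\varphi(t)\,dK(t)$. Therefore, with absolute constants,
$$\mathrm{MSE}_n^{(\mathbf{LB})}(x)-\mathrm{MSE}_n^{(\mathbf W)}(x)\ge c\int_0^{t_0}\varphi K\,dt-Ct_0^2\int_{[0,t_0]}\varphi(t)\,t\,dK(t).$$

By regular variation, $\int_{[0,u]}t\,dK\le uK(u)\le C'\int_0^uK\,dt$ for all small $u$. As $\varphi$ is nonincreasing, the last integral in the display is at most $C'\int_0^{t_0}\varphi K\,dt$. The difference is thus positive once $t_0$ is below a bound that does not depend on $n$.

(ii) Now $t_0\to0$ and $nK(t_0)\to\infty$. By (4.4), conditionally on $\mathcal Y$ and for $\sigma_1<t_0$,
$$\mathbf E(U_{t_0}-1)^2=\int_{\sigma_1}^{t_0}\mathbf E[U^2h]\,dt,\qquad\mathbf E(V_{t_0}-1)^2=\int_{\sigma_1}^{t_0}\mathbf E[V^2b+2aV(V-1)]\,dt .$$
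The variables $U_t$, $V_t$ and $R_t/m_t$ are at most $e^{t_0}$ and have conditional means at least $e^{-t_0}$. So they tend to $1$ in conditional probability, uniformly in $t$ and $\mathcal Y$. By (4.2) and (4.3), both bracketed variables are bounded in absolute value by $C/m_t$. Since $jb(j)=(1-a(j))^2$ is bounded away from zero and Lipschitz in $1/j$, the two integrands are uniformly $(1+o(1))h(m_t)$ and $(1+o(1))b(m_t)$.

Choose $s_n$ with $nK(s_n)\to1$. Then $t_0/s_n\to\infty$, and $m_{s_nu}$ converges in law to a Poisson variable with mean $u^\rho$. Moreover $\mathbf E[1/m_t;m_t\ge1]\le\min\{1,2/(nK(t))\}$. Since $\rho>1$, Potter's bounds justify dominated convergence. For $\psi\in\{h,b\}$ we obtain
$$\int_0^{t_0}\mathbf E[\psi(m_t);m_t\ge1]\,dt\sim s_n\,\beta\sum_{j\ge1}\psi(j)\frac{\Gamma(j+\beta)}{j!}.$$

Finally, $0\le\mathbf F^*(x_n)-\mathbf F(x_n)\le\sigma_1\wedge t_0$, and
$$\mathbf E(\sigma_1\wedge t_0)^2\le2t_0\int_0^{t_0}e^{-nK(t)}dt=o(s_n).$$
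By Minkowski's inequality, replacing the target $\mathbf F^*$ by $\mathbf F$ does not change the asymptotics. The limit is less than $1$ because $b<h$. ∎

### 4.3. Proof of Theorem 2.3

Put $\Delta:=\widehat\gamma_1^{(\mathbf{LB})}-\widehat\gamma_1^{(\mathbf W)}$ and $\Sigma:=\widehat\gamma_1^{(\mathbf{LB})}+\widehat\gamma_1^{(\mathbf W)}-2\gamma_1$. The left-hand side of (2.1) is $\mathbf E[\Delta\Sigma]$.

**Step 1: an exact formula.** Let $L_i:=\log(X_{n-i+1:n}/X_{n-k:n})$. The estimators are weighted means of $L_1>\dots>L_k$, with weights $w_i:=P_{T_i-}h_i$ and $v_i:=Q_{T_i-}h_i$ respectively. We have $w_i=\theta_{i-1}v_i$, where
$$\theta_i:=\prod_{j\le i}(1-\phi(h_j)),\qquad \phi(u):=1-(1-u)e^u=u^2/2+O(u^3).$$
Note that $0<\phi(u)\le u^2$ on $(0,1]$. With $\pi_i:=v_i/\sum_{j\le k}v_j$, set
$$\xi_l:=\sum_{i\le l}\pi_i\big(L_i-\widehat\gamma_1^{(\mathbf W)}\big)=\sum_{i\le l<j\le k}\pi_i\pi_j(L_i-L_j)\ge0 .$$
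Summation by parts gives
$$\Delta=\frac{\sum_{i\le k}v_i}{\sum_{i\le k}w_i}\sum_{l=1}^k\theta_{l-1}\phi(h_l)\,\xi_l . \tag{4.10}$$
The term $l=1$ is positive, so $\Delta>0$.

Also $\sum_{i\le k}v_i\le2(1-Q_{T_k})\le2(1-P_{T_k})=2\sum_{i\le k}w_i$, and $\xi_l\le L_1\sum_{l<j\le k}h_j/h_l$. Hence
$$\Delta\le2L_1\sum_{l<j\le k}h_lh_j. \tag{4.11}$$

**Step 2: deterministic estimates.** Let $\nu(t):=\mathbf Ed_t$ and $r(t):=\mathbf ER_t=ne^{-t}\int_{[0,t]}e^s\,dK(s)$. Then $d\nu=r\,dt$, $\nu(\varepsilon)=k$, and $e^tr(t)$ is nondecreasing.

By (1.2), $K(t)\sim ct^\rho$ as $t\to0$. So $\varepsilon\asymp(k/n)^{1/(1+\rho)}$, and both $\varepsilon$ and $A_n$ are $O(n^{-c})$. Uniformly for $0<t\le2\varepsilon$,
$$\nu(t)\sim k(t/\varepsilon)^{1+\rho},\qquad \frac1{r(t)}\sim\varepsilon z(t),\qquad\text{where } z(t):=\frac{(t/\varepsilon)^{-\rho}}{(1+\rho)k}. \tag{4.12}$$
In particular $t\asymp\nu(t)/r(t)$.

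The points $z_i:=z(T_i)$ with $T_i\le2\varepsilon$ have mean measure
$$\mu(dz)=(1+o(1))\,\beta\,((1+\rho)k)^{-\beta}z^{-2-\beta}dz,\qquad z\ge z(2\varepsilon)\asymp1/k. \tag{4.13}$$
On this range, the laws of $z_1$ and $(z_1,z_2)$ are bounded by $\mu$ and $\mu\otimes\mu$.

Put $S(t):=1-e^{-t}$ and $\ell(t):=\log\mathbb U_{\mathbf F}(1/S(t))$, so that $\log X_{n-i+1:n}=\ell(T_i)$ almost surely. Since $\tau_1<0$, condition (1.2) gives (de Haan and Ferreira, 2006, Theorem B.2.2)
$$\ell(t)=\text{const}-\gamma_1\log S(t)+(1+o(1))\,\mathbf A(1/t)/\tau_1,\qquad t\to0. \tag{4.14}$$
By Karamata's theorem it follows that
$$\bar\gamma(t):=\frac1{S(t)}\int_0^t(\ell(s)-\ell(t))\,dS(s)=\gamma_1+(1+o(1))\frac{\mathbf A(1/t)}{1-\tau_1}. \tag{4.15}$$

**Step 3: a good event.** We write $\lesssim$ and $O^*$ for bounds that hold up to a nonrandom factor $C\log^Cn$. Let $\mathcal E$ be the event that $T_1\ge e^{-\log^2n}$ and, for all $t$,
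$$|d_t-\nu(t)|\le\big(1+\sqrt{\nu(t)}\big)\log^2n,\qquad|m_t-nK(t)|\le\big(1+\sqrt{nK(t)}\big)\log^2n .$$
Apply Bernstein's inequality to a uniform empirical df at the points $j/n$, and use monotonicity between these points. This gives $\mathbf P(\mathcal E^c)=O(n^{-C})$ for every $C$.

Put $T:=T_{k+1}$. On $\mathcal E$, both $T_k$ and $T$ equal $\varepsilon(1+O^*(k^{-1/2}))$, and $\nu(T_2)\lesssim1$ and $L_1\lesssim1$. For $T_i\le2\varepsilon$ we have
$$i\lesssim1+\nu(T_i)\lesssim1+r(T_i),\qquad |1/h_i-r(T_i)|\lesssim1+\sqrt{r(T_i)}.$$
Since $h_i\le1$, these imply $h_i\lesssim1/(1+r(T_i))$, and then
$$h_i=\frac{1+O^*(i^{-1/2})}{r(T_i)},\qquad\phi(h_i)=\frac{1+O^*(i^{-1/2})}{2r(T_i)^2}. \tag{4.16}$$

For $j=1,2$ let $\eta_j:=k^{-1/2}+z_j$. A power function attains its maximum over an interval at an endpoint, so (4.12) gives
$$\sup_{T_j\le t\le2\varepsilon}\frac{1+\sqrt{\nu(t)}}{r(t)}\lesssim\varepsilon\eta_j,\qquad T_j\lesssim\varepsilon z_j,\qquad\sum_{i\ge j,\;T_i\le2\varepsilon}h_i^2\lesssim\varepsilon^2\eta_j^2 . \tag{4.17}$$
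The last bound follows from the first, which yields $h_i^2\lesssim\varepsilon^2\eta_j^2/i$.

We will use the following summation rule twice. Suppose that, for each $t\in[T_j,2\varepsilon]$, both $\sup|f|$ and the total variation of $f$ on $[t,2t\wedge2\varepsilon]$ are $\lesssim\chi/(1+\sqrt{\nu(t)})$. Then on $\mathcal E$, for $T_j\le t\le2\varepsilon$,
$$\sum_{T_j\le T_i\le t}f(T_i)\big(1+O^*(i^{-1/2})\big)=\int_{T_j}^tf\,d\nu+O^*(\chi). \tag{4.18}$$
To see this, integrate by parts against $d_t-\nu(t)$ on each of $O(\log^2n)$ dyadic intervals, and note that $|f(T_i)|i^{-1/2}\lesssim\chi/i$.

Taking $f=1/r$ and $\chi=\varepsilon\eta_j$, we obtain
$$\sum_{i\ge j,\;T_i\le t}h_i=t+O^*(\varepsilon\eta_j),\qquad0\le t\le2\varepsilon. \tag{4.19}$$

Let $M:=\exp\sqrt{\log n}$. It is $n^{o(1)}$ but eventually exceeds every power of $\log n$. Let $q:=k^{-\beta/(2+2\beta)}$, and split $\mathcal E$ into
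$$\mathcal E_1:=\mathcal E\cap\{z_1\le1/M\},\qquad\mathcal E_2:=\mathcal E\cap\{1/M<z_1\le M,\ z_2\le q\},\qquad\mathcal E_3:=\mathcal E\setminus(\mathcal E_1\cup\mathcal E_2).$$

**Step 4: negligible events.** We have $|\Delta\Sigma|\le2L_1(L_1+\gamma_1)$ and $\mathbf EL_1^4=O(n)$. By the Cauchy–Schwarz inequality, the contribution of $\mathcal E^c$ is $O(n^{-C})$ for every $C$.

On $\mathcal E$, (4.11) and (4.19) give $|\Delta\Sigma|\lesssim\varepsilon^2(1+z_1)(1+z_2)$. By (4.13),
$$\mathbf E[(1+z_1)(1+z_2);\mathcal E_3]\le C\big(k^{-\beta}M^{-\beta}+k^{-3\beta/2}M^{1+\beta}\big). \tag{4.20}$$
So $\mathcal E_3$ contributes $o(\varepsilon^2k^{-\beta})$.

**Step 5: one heavy weight.** All estimates in this step are uniform on $\mathcal E_2$. There $r(T_1)\ge n^c$, so $y:=h_1/\varepsilon\sim z_1$. By (4.12) and (4.14), $L_1\sim\gamma_2\log k$. For $i\le k$, both $w_i$ and $v_i$ equal $h_i(1+O(\varepsilon M))$.

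By (4.19) with $j=2$, an integration by parts and (4.15),
$$\sum_{i=2}^kh_i=\varepsilon(1+O(n^{-c})),\qquad\sum_{i=2}^kh_iL_i=\varepsilon(\gamma_1+O(n^{-c})).$$
Consequently
$$\Sigma=\frac{2y}{1+y}(L_1-\gamma_1)+O(n^{-c}),\qquad\xi_1=\frac{y}{(1+y)^2}(L_1-\gamma_1)+O(n^{-c}).$$
By (4.17), the terms $l\ge2$ in (4.10) add up to $O(\varepsilon^2n^{-c})$. Since $M=n^{o(1)}$,
$$\Delta\Sigma\sim\varepsilon^2\gamma_2^2\log^2k\;\frac{z_1^4}{(1+z_1)^3}.$$

Because $\mu(1/M,\infty)\to0$, the law of $z_1$ is $(1+o(1))\mu$ on $(1/M,M]$. By Step 4, the other restrictions defining $\mathcal E_2$ change the expectation of $z_1^4/(1+z_1)^3$ by $o(k^{-\beta})$. For $\beta<3$,
$$\int_0^\infty z^{2-\beta}(1+z)^{-3}dz=\tfrac12\Gamma(\beta)\Gamma(3-\beta).$$
Hence
$$\mathbf E[\Delta\Sigma;\mathcal E_2]=(c_2+o(1))\,\varepsilon^2k^{-\beta}\log^2k\qquad\text{if }\beta<2. \tag{4.21}$$
For $\beta\ge2$, (4.13) shows that this expectation is $O^*(\varepsilon^2k^{-2})$.

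**Step 6: no heavy weight.** Write $\eta:=\eta_1$. By (4.13), $\mathbf P(\mathcal E_1)\to1$. Using also $z_1^4\le z_1^3/M$ on $\mathcal E_1$, we get
$$\mathbf E[\eta^2;\mathcal E_1]\lesssim k^{-1}+k^{-\beta},\qquad\mathbf E[\eta^4;\mathcal E_1]\lesssim k^{-2}+k^{-\beta}/M. \tag{4.22}$$

We now work on $\mathcal E_1$, where $\eta\le2/M$. Let $B(t)$ be either $\sum_{T_i\le t}w_i=1-P_t$ or $\sum_{T_i\le t}v_i$. Each differs from $1-Q_t$ by at most $\sum_{T_i\le t}h_i^2$. So (4.17) and (4.19) give $B=S+O^*(\varepsilon\eta)$ on $[0,2\varepsilon]$.

On $[T_1,T]$, the function $\ell-\ell(T)$ is monotone and bounded by $L_1\lesssim1$. Its $dS$-integral over $(0,T_1)$ is $\lesssim T_1\lesssim\varepsilon\eta$. Integration by parts therefore shows that its $dB$- and $dS$-integrals over $(0,t]$ differ by $O^*(\varepsilon\eta)$ for every $t\le T$. With (4.14), this yields
$$\widehat\gamma_1^{(\bullet)}=\bar\gamma(T)+O^*(\eta),\qquad\xi_l=\xi(T_l)+O^*(\eta+|A_n|),\qquad\text{where }\xi(t):=\gamma_1\frac{S(t)}{S(\varepsilon)}\log\frac{S(\varepsilon)}{S(t)}.$$
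In particular $|\Sigma|\lesssim\eta+|A_n|$.

In (4.10), the ratio of sums and every $\theta_{l-1}$ equal $1+O^*(\eta)$. On $[t,2t\wedge 2\varepsilon]$, the function $f=\xi/(2r^2)$ has supremum and variation $\lesssim t/(\varepsilon r(t)^2)\asymp\nu(t)/(\varepsilon r(t)^3)$. So (4.18) applies with $\chi=\varepsilon^2\eta^3$. Together with (4.16) and (4.17), it gives
$$\Delta=\frac12\int_{T_1}^{T_k}\frac{\xi(t)}{r(t)}\,dt+O^*\big(\varepsilon^2\eta^2(\eta+|A_n|)\big). \tag{4.23}$$
By (4.22) and $A_n=O(n^{-c})$, the remainder in (4.23) contributes to $\mathbf E[\Delta\Sigma;\mathcal E_1]$ at most
$$\varepsilon^2\big\{O^*(k^{-2})+o(k^{-\beta})+o(|A_n|/k)\big\}. \tag{4.24}$$

*Suppose $\beta\le1$.* We have $t|\xi(t)|/r(t)\lesssim t^2z(t)$, and the latter is a power of $t$. Evaluating it at the endpoints shows that the integral in (4.23) is $\lesssim\varepsilon^2(\eta^3+1/k)$. The term $\eta^3$ is covered by (4.24). The term $1/k$ contributes $O^*(\varepsilon^2/(kM))=o(\varepsilon^2k^{-\beta})$. This proves (2.1) for $\beta\le1$.

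*Suppose $\beta>1$.* Changing the range of integration in (4.23) to $(0,\varepsilon)$ costs $O^*(T_1^2z_1+\varepsilon^2k^{-3/2})=O^*(\varepsilon^2\eta^3)$. The main term becomes the nonrandom number
$$\delta_n:=\frac12\int_0^\varepsilon\frac{\xi}{r}\,dt\sim\frac{\gamma_1\varepsilon^2}{2(1+\rho)k}\int_0^1s^{1-\rho}\log\frac1s\,ds=\frac{\gamma_1\varepsilon^2}{2(1+\rho)(2-\rho)^2k}.$$
Thus $\mathbf E[\Delta\Sigma;\mathcal E_1]=\delta_n\mathbf E[\Sigma;\mathcal E_1]$, up to an error of size (4.24). It remains to prove that
$$\mathbf E[\Sigma;\mathcal E_1]=(2+o(1))\frac{A_n}{1-\tau_1}+O^*(1/k). \tag{4.25}$$

**Step 7: the bias at the random threshold, for $\beta>1$.** Write
$$\Sigma=2(\bar\gamma(T)-\gamma_1)-\Delta+2\big(\widehat\gamma_1^{(\mathbf{LB})}-\bar\gamma(T)\big).$$
By (4.15), the first summand gives the main term of (4.25). The second contributes $O^*(1/k)$, because $\Delta\lesssim\varepsilon^2\eta^2$ on $\mathcal E_1$.

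For the third, put $Z_t:=e^{-t}-P_t$. Then
$$\widehat\gamma_1^{(\mathbf{LB})}-\bar\gamma(T)=\frac{1}{1-P_{T-}}\Big\{\int_0^TZ_t\,d(-\ell(t))-\bar\gamma(T)Z_{T-}\Big\}.$$
On $\mathcal E_1$, both $\sup_{t\le2\varepsilon}|Z_t|$ and the integral are $O^*(\varepsilon\eta)$. Moreover $|Z_T-Z_{T-}|\lesssim\varepsilon/k$ and $|\ell(T)-\ell(\varepsilon)|\lesssim k^{-1/2}+|A_n|$. So the last display equals $I+O^*(\eta^2+\eta|A_n|)$, where, with $T':=T\wedge2\varepsilon$,
$$I:=\frac1{S(\varepsilon)}\Big\{\int_0^\varepsilon Z_t\,d(-\ell(t))-\gamma_1e^{-\varepsilon}\big(1-e^{T'}P_{T'}\big)\Big\}.$$
The error term has expectation $O^*(1/k)+o(|A_n|)$ on $\mathcal E_1$.

Let $\sigma:=\sigma_1\wedge2\varepsilon$. The martingale property of $U$ and optional stopping give
$$|\mathbf E[Z_t\mid\mathcal Y]|\le t\wedge\sigma\quad(t\le\varepsilon),\qquad\mathbf E[e^{T'}P_{T'}\mid\mathcal Y]=e^\sigma .$$
By (4.14), and since $\rho<1$,
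$$|\mathbf E[I\mid\mathcal Y]|\le\frac C\varepsilon\int_0^\sigma\Big(1+\log\frac{2\varepsilon}s\Big)ds\le C(\sigma/\varepsilon)^\rho.$$
For $t\le2\varepsilon$ we have $\mathbf P(\sigma_1>t)\le e^{-nK(t)}\le e^{-k(t/\varepsilon)^\rho}$. Hence $\mathbf EI=O(1/k)$.

Finally, we restrict this expectation to $\mathcal E_1$. On $\mathcal E$, (4.19) gives $|I|\lesssim1+z_1$, so
$$\mathbf E[|I|;\mathcal E\setminus\mathcal E_1]\lesssim k^{-\beta}M^{1+\beta}=O(1/k).$$
On $\mathcal E^c$, use $|I|\le C\varepsilon^{-1}(1+|\log X_{n:n}|)$ and the Cauchy–Schwarz inequality. Thus $\mathbf E[I;\mathcal E_1]=O^*(1/k)$, which proves (4.25).

Combining Step 4, (4.21), (4.24) and (4.25) gives (2.1). If $\sqrt kA_n\to\lambda$, then $A_n/k=(\lambda+o(1))k^{-3/2}$. Comparing this with $k^{-\beta}\log^2k$ proves (a) and (b). ∎

## Concluding note

For tail probabilities, Woodroofe's estimator dominates Lynden-Bell's at every sample size, and the gain is of first order when $\gamma_1>\gamma_2$. For the tail index the difference is small, but its sign follows a definite rule, with a transition at $\gamma_2=\frac32\gamma_1$.

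Two questions remain open. The constant $2/3$ in Theorem 2.1 is not optimal, and we have not determined the best one. Also, Theorem 2.3 does not cover a data-driven choice of $k$.
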